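# A Short Proof that Large Learning Rates Prevent Convergence to the Minima of Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crăciun and Ghoshdastidar stated that, for a linear network with squared loss and any sufficiently large step-size, gradient descent converges to a global minimum only from a null set of initializations. We give a self-contained proof of about one page, valid for all depths and widths. Near a point where the gradient descent map stretches some direction, the suitably discounted squared distance between two trajectories is a convex function of time. A bounded convex sequence cannot increase, and Fubini's theorem then shows that almost no trajectory stays near that point. This replaces the stable manifolds and invariant cones of earlier proofs. It also bypasses an intermediate claim of the original paper, to which we give a counterexample.

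## 1 Introduction

The textbook guarantee for gradient descent says that if $\nabla L$ is $K$-Lipschitz and the step-size satisfies $\eta<2/K$, then no step increases the loss $L$. Even a two-layer linear network has no such global constant $K$, and networks are often trained at the limit of local stability [5].

Crăciun and Ghoshdastidar [6] studied step-sizes beyond this limit. Their main theorem says that a linear network with squared loss has a threshold $\eta_E$ above which almost no initialization converges to a global minimum. They show that the minima form a manifold, describe the Hessian along it, and argue that all its non-zero eigenvalues are proper functions. They then apply the Stable Manifold Theorem through a result of Ahn, Zhang and Sra [2]. Fang, Calhoun and Bi [9] recently found the exact threshold for networks without a bottleneck, using a cone argument. We ask:

**How much geometry does the theorem really need?**

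We show that it needs no description of the minima, no formula for the Hessian, and no splitting into stable and unstable subspaces. **The theorem follows, with or without bottlenecks, from a one-layer curvature estimate, a change of variables, and the fact that a bounded convex sequence is non-increasing.**

### 1.1 Technical Contributions

We keep the customary plan: show that every minimum is unstable, show that the points trapped near it form a null set, and take preimages. Our contribution lies in how these steps are carried out.

1. The dynamical step reduces to the identity
$$|A^2v|^2-2c|Av|^2+c^2|v|^2=|A^2v-cv|^2$$
for symmetric $A$ (Lemma 3). The Jacobian may be singular and the minima need not be isolated.
2. We bound the curvature by varying one layer at a time (Lemma 1). The loss is exactly quadratic in each layer, so one computation covers every architecture.
3. For the preimages, it is enough to inspect the Jacobian at the origin (Lemma 2). Together these steps give the main theorem of [6] (Theorem 5).
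4. A few more lines give the threshold $2/\inf\lambda_{\max}$, where the infimum is over the minima (Corollary 6), and the corresponding theorem of [6] for non-linear networks (Theorem 7).

**Example 1.** Only the largest eigenvalue of the Hessian will be used, and the smallest non-zero one cannot be controlled. Take $2\times2$ matrices and
$$L(W_2,W_1)=\|\operatorname{diag}(1,2)-W_2W_1\|_F^2 .$$
For every $t>0$, the pair $W_1=\operatorname{diag}(t,1/t)$, $W_2=\operatorname{diag}(1/t,2t)$ has zero loss. The Hessian there is the quadratic form
$$2\|\Delta_2W_1+W_2\Delta_1\|_F^2=2\sum_{a,b}\big((W_1)_{bb}(\Delta_2)_{ab}+(W_2)_{aa}(\Delta_1)_{ab}\big)^2 .$$
The four summands involve disjoint variables, so the non-zero eigenvalues are
$$10t^2,\qquad 4t^{-2},\qquad 2t^2+2t^{-2},\qquad 8t^2+2t^{-2}.$$

The largest is always at least $8$. As $t\to0$, however, the parameters go to infinity while the smallest tends to $0$. The theorem of [6] asserting that all non-zero eigenvalues are proper is therefore false.

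Moreover, for every $\eta>0$ the Jacobian of the gradient descent map is singular at the minimum with $10t^2=1/\eta$. So the invertibility hypothesis under which [6] applies [2] fails here. The main theorem of [6] is nevertheless true, and our proof uses neither property.

## 2 Related Work

We group earlier work by the step of the proof it bears on.

### 2.1 Curvature of the Loss Landscape

The analysis of the minima in [6] builds on Trager, Kohn and Bruna [21]. Lower bounds on the largest Hessian eigenvalue at minima were obtained by Nar and Sastry [17], Mulayoff and Michaeli [15], and Marion and Chizat [13]. The pairing of partial products in Lemma 1 comes from this line of work.

Fang, Calhoun and Bi [9] compute the best such bound when every hidden width is at least the rank of the least-squares solution. That assumption removes the residual term from the Hessian at minima, and it excludes the non-filling architectures of [6]. We give up the best constant, and in exchange the residual term never appears.

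### 2.2 Optimization using Gradient Descent

The passage from a local null set to a global one, through a countable cover and preimages, follows Panageas and Piliouras [18] and Lee et al. [11]. It was applied to sharp minima in [2]. The Jacobian criterion for preimages of null sets to be null is classical [19]. It is verified for almost all step-sizes in [7, 16], and for linear networks in [9].

Muşat and Boumal [16] prove a general avoidance theorem that allows singular Jacobians and contains our Proposition 4. Their proof invokes the center-stable manifold theorem of Hirsch, Pugh and Shub [10].

The closest work is [9, Theorem 2], which gives the threshold of our Corollary 6 under the width assumption above. There, a cone argument removes the invertibility hypothesis of [2]. Our comparison rests on the outline of that proof in [9, Section 2]; we have not examined its appendix.

### 2.3 Gradient Descent and Dynamical Systems

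Comparing two orbits through an indefinite quadratic form is a standard technique; see Zgliczyński [22] and Capiński and Wasieczko [3]. Lemma 3 is related to it, since the first difference of our convex sequence plays the role of the form.

Convexity in time is also an old idea. It appears in the uniqueness theorems of Agmon and Nirenberg [1] and in Lewowicz's Lyapunov functions for expansive maps [12], and Simon's growth estimates [20] are similar in spirit. Our observation is that the symmetry of the Hessian lets the discounted squared Euclidean distance serve as the convex quantity, so that nothing has to be constructed.

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A *null set* is a set of Lebesgue measure zero.

### 3.1 Gradient Descent

Let $L\colon\mathbb R^d\to\mathbb R$ be $C^2$, with Hessian $H_L(\theta)$ and largest Hessian eigenvalue $\lambda_{\max}(\theta)$. For $\eta>0$, the gradient descent map and its Jacobian are
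$$G(\theta)=\theta-\eta\nabla L(\theta),\qquad DG(\theta)=I-\eta H_L(\theta).$$
The Jacobian is symmetric, and $\|DG(\theta)\|>1$ whenever $\eta\lambda_{\max}(\theta)>2$. We denote the set of global minima by $M$ and put
$$\lambda_*=\inf_{\theta\in M}\lambda_{\max}(\theta).$$

**Definition 1 (Stable and trapped sets).** For $E\subset\mathbb R^d$, the *stable set* $W^s(E)$ consists of the $\theta$ for which $G^k(\theta)$ converges to a point of $E$. For an open set $U$, the *trapped set* is the Borel set
$$T(U)=\{\theta: G^k(\theta)\in U\text{ for all }k\ge0\}.$$

**Definition 2 (Non-singular maps).** The map $G$ is *non-singular* if preimages of null sets under $G$ are null.

### 3.2 Linear Networks

Fix a depth $h\ge1$, widths $d_0,\dots,d_h\ge1$, and data $X\in\mathbb R^{d_0\times n}$, $Y\in\mathbb R^{d_h\times n}$. The parameter is $\theta=(W_h,\dots,W_1)$ with $W_j\in\mathbb R^{d_j\times d_{j-1}}$, and the loss is
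$$L(\theta)=\|Y-WX\|_F^2,\qquad W=W_h\cdots W_1. \tag{1}$$
The possible outputs $WX$ are the matrices of rank at most $\min_j d_j$ whose rows lie in the row space of $X$. They form a closed set, so $M\ne\varnothing$.

Our only assumption is $YX^T\ne0$. It holds in the setting of [6], where $XX^T$ is invertible and the least-squares solution is taken to have full rank.

**Remark 1 (The assumption cannot be dropped).** For $L(x,y)=x^2y^2$ we have
$$G(x,y)=\big(x(1-2\eta y^2),\,y(1-2\eta x^2)\big).$$
On the square $0<x,y<(2\eta)^{-1/2}$, both coordinates decrease and stay positive. They converge to a fixed point, which satisfies $xy=0$. Thus $W^s(M)$ has positive measure for every $\eta$.

## 4 Main Results: Linear Networks

Sections 4.1–4.3 contain the whole proof of the main theorem. Section 4.4 refines the threshold.

### 4.1 The largest eigenvalue of the Hessian on $M$

**Lemma 1 (Minima are uniformly curved).** For the loss (1) with $YX^T\neq0$, we have $\lambda_*>0$.

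*Proof.* Put $P_j=W_h\cdots W_{j+1}$ and $Q_j=W_j\cdots W_1X$, so that $P_h=I$, $Q_0=X$ and $P_jQ_j=WX$. For unit vectors $u,v$, replacing $W_j$ by $W_j+tuv^T$ moves $\theta$ at unit speed and adds $t(P_ju)(Q_{j-1}^Tv)^T$ to $WX$. The second derivative of $L$ along this line is $2|P_ju|^2|Q_{j-1}^Tv|^2$. Hence $\lambda_{\max}(\theta)\ge2\|P_j\|^2\|Q_{j-1}\|^2$. Multiplying over $j=1,\dots,h$ gives
$$\Big(\frac{\lambda_{\max}(\theta)}2\Big)^{h/2}\ \ge\ \|X\|\prod_{j=1}^{h-1}\|P_j\|\,\|Q_j\|\ \ge\ \|X\|\,\|WX\|^{h-1}.$$

It remains to keep $WX$ away from zero on $M$. Choose $a,b$ with $(YX^T)_{ab}\neq0$. Any architecture can realize the matrix $W$ with entry $t$ in position $(a,b)$ and zeros elsewhere, whose loss is $\|Y\|_F^2-2t(YX^T)_{ab}+O(t^2)$. So $\min L<\|Y\|_F^2$, and on $M$ the triangle inequality gives
$$\|WX\|_F\ge\|Y\|_F-\sqrt{\min L}>0. \qquad\square$$

### 4.2 Preimages of null sets

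**Lemma 2 (Non-singularity).** Let $L$ be a polynomial. If $\det DG$ is not the zero polynomial, then $G$ is non-singular. This is the case for all but finitely many $\eta$.

*Proof.* The zero set of a non-zero polynomial is null. Indeed, by induction on the dimension, its leading coefficient in the last variable vanishes only on a null set. Almost every line parallel to the last axis therefore contains finitely many zeros, and Fubini's theorem applies.

By the inverse function theorem, the complement of the null set $\{\det DG=0\}$ is covered by countably many open sets on which $G$ has a $C^1$ inverse. These inverses are locally Lipschitz, so they send null sets to null sets. This proves the first claim.

Finally, $\det DG(0)=\det(I-\eta H_L(0))$ vanishes only when $1/\eta$ is an eigenvalue of $H_L(0)$. $\square$

### 4.3 Dynamics of gradient descent

If $G$ were linear and symmetric, the squared distance between two trajectories at time $k$ would be a non-negative combination of exponentials in $k$, and hence convex. Discounting by a suitable factor $c^{-k}$ makes this convexity strict, so that it survives a small perturbation.

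**Lemma 3 (Trapped sets are null).** Let $L$ be $C^2$ and suppose that $\|DG(p)\|>1$. Then $T(U)$ is null for some open ball $U$ centered at $p$.

*Proof.* Let $A=DG(p)$. Choose a unit vector $e$ with $|Ae|>1$, and a number $c\in(1,|Ae|^2)$ that is not an eigenvalue of $A^2$. For $B=B'=A$ we have
$$|Be|^2>c, \tag{2}$$
$$|B'Bv|^2-2c|Bv|^2+c^2|v|^2>0\quad\text{for all unit vectors }v, \tag{3}$$
because, by the symmetry of $A$, the left side of (3) is then $|A^2v-cv|^2$. The unit sphere is compact, so there is an $\varepsilon>0$ such that (2) and (3) hold for all $B,B'$ within distance $\varepsilon$ of $A$. Let $U$ be an open ball centered at $p$ on which $\|DG-A\|\le\varepsilon$.

Take $x,y\in T(U)$ and put $v_k=G^k(x)-G^k(y)$. Then
$$v_{k+1}=B_kv_k,\qquad B_k=\int_0^1DG\big(G^k(y)+sv_k\big)\,ds,\qquad\|B_k-A\|\le\varepsilon .$$
By (3), the sequence $a_k=c^{-k}|v_k|^2$ is convex:
$$a_{k+2}-2a_{k+1}+a_k=c^{-k-2}\big(|B_{k+1}B_kv_k|^2-2c|B_kv_k|^2+c^2|v_k|^2\big)\ge0 .$$
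Thus $a_k\ge a_0+k(a_1-a_0)$. Since $U$ is bounded, so is $(a_k)$, and therefore $a_1\le a_0$.

If $x-y$ were a non-zero multiple of $e$, then (2) would give $a_1>a_0$. So every line parallel to $e$ meets $T(U)$ at most once, and $T(U)$ is null by Fubini's theorem. $\square$

**Proposition 4 (Unstable points are avoided).** Let $L$ be $C^2$ and let $G$ be non-singular. If $\|DG\|>1$ at every point of a set $E$, then $W^s(E)$ is null.

*Proof.* Since $\mathbb R^d$ is second countable, countably many balls $U_1,U_2,\dots$ from Lemma 3 cover $E$. A trajectory converging to a point of $E$ eventually stays in one of them. Hence
$$W^s(E)\subset\bigcup_{m\ge1}\ \bigcup_{k\ge0}\,(G^k)^{-1}\big(T(U_m)\big),$$
which is a countable union of null sets. $\square$

**Theorem 5 (Main theorem of [6]).** Consider the loss (1), with any depth and widths and with $YX^T\ne0$. There is an $\eta_E>0$ such that $W^s(M)$ is null for every $\eta>\eta_E$.

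*Proof.* By Lemma 1, we can choose $\eta_E$ larger than $2/\lambda_*$ and larger than the finitely many exceptional step-sizes of Lemma 2. For $\eta>\eta_E$, the map $G$ is non-singular and $\|DG\|>1$ on $M$. Apply Proposition 4. $\square$

### 4.4 The critical step-size

With two or more layers there are in fact no exceptional step-sizes. For two layers we use the behavior of the Hessian under rescaling of the layers, as in Dinh et al. [8], but with an imaginary scale factor.

**Corollary 6 (Explicit threshold).** In the setting of Theorem 5, let $h\ge2$. Then $G$ is non-singular for every $\eta>0$, and one may take $\eta_E=2/\lambda_*$.

*Proof.* By Lemma 2 and Proposition 4, it suffices to show that $\det DG$ is never the zero polynomial.

If $h\ge3$, then $L$ has no quadratic terms, so $DG(0)=I$.

If $h=2$, evaluate the polynomial $L$ at complex arguments and let $S(W_2,W_1)=(\mathrm iW_2,-\mathrm iW_1)$. The matrix of $S$ is diagonal, $S^2=-I$, and $L\circ S=L$. Differentiating twice gives $S\,H_L(S\theta)\,S=H_L(\theta)$, so
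$$S\,DG(S\theta)\,S=-\big(I+\eta H_L(\theta)\big).$$
For $\theta\in M$ the Hessian is positive semidefinite, so the right side is invertible. Thus the polynomial $\det DG$ does not vanish at $S\theta$. $\square$

When every hidden width is at least the rank of the least-squares solution, [9] computes $\lambda_*$ and shows that this threshold cannot be lowered.

## 5 Extension: Non-linear Networks

In the proof of Theorem 5, the layered structure was used only in Lemma 1. Taking its conclusion as a hypothesis recovers the non-convergence theorem of [6] for analytic losses, without their assumption that some Hessian eigenvalue is non-constant.

**Theorem 7 (Analytic losses).** Let $L\colon\mathbb R^d\to\mathbb R$ be real analytic with $\lambda_*>0$. Then $W^s(M)$ is null for all sufficiently large $\eta$.

*Proof.* A real analytic function on $\mathbb R^d$ that is not identically zero has a null zero set [14]. Using this fact in place of the one for polynomials, the proof of Lemma 2 shows that $G$ is non-singular unless $1/\eta$ is an eigenvalue of $H_L(0)$. For every other $\eta>2/\lambda_*$, apply Proposition 4 with $E=M$. $\square$

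## 6 Discussion

The failure of convergence at large step-sizes rests on three facts: each minimum has a stretched direction, the Jacobian is symmetric, and its determinant does not vanish identically. We close with two questions that the argument leaves open.

**What happens at other critical points?** At a critical point with a negative Hessian eigenvalue, $\|DG\|>1$ for every $\eta>0$. By Proposition 4 and Corollary 6, gradient descent on a linear network with $h\ge2$ therefore avoids all such saddles from almost every initialization, at every step-size. The introduction of [6] also speaks of convergence to arbitrary critical points, although its theorem and proof concern $M$. We make no claim about saddles with a positive semidefinite Hessian. For instance, when $h\ge3$ we have $DG(0)=I$, and Lemma 3 does not apply at the origin.

**Does the argument extend to stochastic gradient descent?** Inequality (3) requires consecutive Jacobians to be close to a single symmetric matrix. With mini-batches this generally fails, and stability is governed by a Lyapunov exponent [4]. We do not know an equally short proof in that setting.

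## References

[1] S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.* 20, 1967.

[2] K. Ahn, J. Zhang and S. Sra. Understanding the unstable convergence of gradient descent. *ICML*, 2022.

[3] M. J. Capiński and A. Wasieczko. Geometric proof of strong stable/unstable manifolds, with application to the restricted three body problem. arXiv:1401.3015, 2014.

[4] D. Chemnitz and M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.

[5] J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

[6] A. Crăciun and D. Ghoshdastidar. On the convergence of gradient descent for large learning rates. arXiv:2402.13108, 2024.

[7] A. Crăciun and D. Ghoshdastidar. Non-singularity of the gradient descent map for neural networks with piecewise analytic activations. arXiv:2510.24466, 2025.

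[8] L. Dinh, R. Pascanu, S. Bengio and Y. Bengio. Sharp minima can generalize for deep nets. *ICML*, 2017.

[9] Y. Fang, V. D. Calhoun and Y. Bi. Minimal sharpness of linear networks. arXiv:2612.07630, 2026.

[10] M. W. Hirsch, C. C. Pugh and M. Shub. *Invariant Manifolds*. Lecture Notes in Mathematics 583, Springer, 1977.

[11] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.

[12] J. Lewowicz. Expansive homeomorphisms of surfaces. *Bol. Soc. Brasil. Mat.* 20, 1989.

[13] P. Marion and L. Chizat. Deep linear networks for regression are implicitly regularized towards flat minima. arXiv:2405.13456, 2024.

[14] B. S. Mityagin. The zero set of a real analytic function. *Math. Notes* 107, 2020.

[15] R. Mulayoff and T. Michaeli. Unique properties of flat minima in deep networks. *ICML*, 2020.

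[16] A.-A. Muşat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.

[17] K. Nar and S. S. Sastry. Step size matters in deep learning. *NeurIPS*, 2018.

[18] I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. *ITCS*, 2017.

[19] S. P. Ponomarev. Submersions and preimages of sets of measure zero. *Siberian Math. J.* 28, 1987.

[20] L. Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. *Ann. of Math.* 118, 1983.

[21] M. Trager, K. Kohn and J. Bruna. Pure and spurious critical points: a geometric study of linear networks. *ICLR*, 2020.

[22] P. Zgliczyński. Covering relations, cone conditions and the stable manifold theorem. *J. Differential Equations* 246, 2009.
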